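\documentclass{article}
\usepackage{amsthm,geometry}
\usepackage{amsmath,amssymb,amsfonts,mathtools,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\im}{Im}

\title{Exact minimax risk for the Shannon entropy and the tail index \\ under a regularly varying occupancy model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
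The plug-in estimator of the Shannon entropy has a bias of order $n^{\alpha-1}$ when the number of frequencies exceeding $x$ behaves like $cx^{-\alpha}$.
We determine how much of this error can be removed when $\alpha$ and $c$ are unknown and the power law holds up to a remainder of size $Ax^{-\beta}$.
For $1/2<\beta<\alpha<1$, the minimax absolute error is asymptotically equal to $AC_{\alpha,\beta}\{(2\beta-\alpha)n\log n\}^{\beta-1}$.
The constant $C_{\alpha,\beta}$ is the value of an extremal problem for entire functions, which we solve in closed form when the remainder is measured in quadratic mean.
A single estimator, which knows none of $\alpha,c,\beta,A$, attains this risk including its constant, and it is asymptotically efficient when $\beta\le1/2$.
The same method gives the exact minimax risk, again attained adaptively, for the tail index $\alpha$ whenever $\alpha/2<\beta<\alpha$.
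\end{abstract}

\section{Introduction}
On a countably infinite alphabet, the accuracy with which the Shannon entropy can be estimated depends on the tail of the distribution, and Antos and Kontoyiannis~\cite{AK} proved that no rate is possible without a tail condition.
The usual model for heavy tails is the regularly varying occupancy model of Karlin~\cite{Karlin}; see also Gnedin et al.~\cite{GHP}.
In this model, with tail index $\alpha\in(0,1)$ and slowly varying function $L$, Hashino and Tsukuda~\cite{HT} showed that the absolute bias of the plug-in estimator is asymptotically $C_\alpha n^{\alpha-1}L(n)$.
For $\alpha>1/2$ the bias therefore dominates the sampling error.
Mesner~\cite{Mesner} obtained an efficient estimator when $p_j=o(j^{-2})$, a condition that excludes this range, and Cohen et al.~\cite{CKKW} treated the much larger classes defined by moments of $\log(1/p_j)$.
On finite alphabets, optimal estimators with $n$ observations perform like the plug-in estimator with $n\log n$ observations~\cite{HJW,JVHW,WY}; these results hold up to constant factors.
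It is natural to ask how much of the bias found in~\cite{HT} is unavoidable when the power law must itself be learned from the sample.

We answer this question up to a factor $1+o(1)$ under a second-order condition of the type introduced for extreme value theory by Hall and Welsh~\cite{HW}.
The exponent of the minimax risk is set by the index $\beta$ of the remainder, and the parametric rate is attainable exactly when $\beta\le1/2$.
For $\beta>1/2$, the effective sample size is $(2\beta-\alpha)n\log n$, and we identify the leading constant.
Ignorance of $(\alpha,c)$ affects this constant, whereas ignorance of the size and index of the remainder costs nothing.
We obtain the same conclusions for estimating $\alpha$.
For that problem, Favaro and Naulet~\cite{FN} found the minimax rate up to logarithmic factors at the boundary $\beta=\alpha/2$, and we cover all of $\alpha/2<\beta<\alpha$.
By contrast, for directly observed heavy-tailed variables, adaptation to the remainder costs an unbounded factor~\cite{CK}.

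Several ideas are borrowed.
Our starting point is the representation in~\cite{HT} of the bias as an integral of the tail function against a kernel; here we optimize over the kernel.
The pairing of unbiased estimation of an approximant with moment-matching priors goes back to Lepski et al.~\cite{LNS}, and Cai and Low~\cite{CL} used it to obtain an exact constant in a Gaussian model.
Duality between estimators and lower bounds is developed in~\cite{Donoho,PW}, Bessel and Laguerre functions appear in the analysis of unseen species in~\cite{OSW}, and our selection rule is a version of Lepski's method~\cite{Lepski}.

Section~\ref{sec:setting} describes the model.
Section~\ref{sec:pois} constructs estimators with a prescribed Poissonized bias and controls their fluctuations at a fixed sample size.
Section~\ref{sec:main} contains the main results, and Section~\ref{sec:proof} contains all proofs.

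\section{Setting}\label{sec:setting}
Let $Y_1,\ldots,Y_n$ be independent observations from $\bm p=(p_1,p_2,\ldots)$, where all $p_j>0$, and let $X_{n,j}$ be the count of category $j$.
Write
\[
\vec\nu(x)\coloneqq\#\{j:p_j\ge x\},\qquad K_n\coloneqq\#\{j:X_{n,j}\ge1\},\qquad K_{n,1}\coloneqq\#\{j:X_{n,j}=1\}.
\]
The entropy, its plug-in estimator and the unobservable oracle average are
\[
H(\bm p)\coloneqq-\sum_{j}p_j\log p_j,\qquad
\hat H_n\coloneqq-\sum_j\frac{X_{n,j}}n\log\frac{X_{n,j}}n,\qquad
\bar H_n\coloneqq-\frac1n\sum_{i=1}^n\log p_{Y_i}.
\]
Fix $q\in(1,\infty]$, with conjugate exponent $q'$.
For $\beta\in(0,1)$ and a function $f$ on $(0,\infty)$, put
\[
\|f\|_\beta\coloneqq\|y^\beta f(y)\|_{L^q(\mathrm dy/y)},\qquad
\|f\|_\beta^*\coloneqq\|y^{1-\beta}f(y)\|_{L^{q'}(\mathrm dy/y)}.
\]
Integrals without limits are over $(0,\infty)$.
The H\"older inequality reads $\int|fg|\le\|f\|_\beta\|g\|_\beta^*$.

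\begin{ass}\label{ass:1}
There are $0<\beta<\alpha<1$, positive numbers $c,A,B$, and a function $r\ge0$ with $\|r\|_\beta\le A$ such that
\[
|\vec\nu(x)-cx^{-\alpha}|\le r(x)+B\qquad(0<x\le1).
\]
\end{ass}

\begin{rem}
For $q=\infty$, this is the Hall-type condition $|\vec\nu(x)-cx^{-\alpha}|\le Ax^{-\beta}+B$.
For any $q$, averaging over short intervals and using the monotonicity of $\vec\nu$ gives $\vec\nu(x)\le Cx^{-\alpha}$, and $\vec\nu(x)\sim cx^{-\alpha}$ as $x\to0$.
In particular, $\bm p$ determines $(\alpha,c)$.
\end{rem}

Let $\Theta$ be a compact subset, with non-empty interior, of $\{(\alpha,c):\beta<\alpha<\min(1,2\beta),\ c>0\}$.
Denote by $\cP=\cP(\Theta,\beta,A,B)$ the class of all $\bm p$ satisfying Assumption~\ref{ass:1} for some $(\alpha,c)\in\Theta$.
The constant $B$ only absorbs the largest frequencies.
We take $B\ge j_0+2$, where $j_0$ is a positive integer with $\sum_{j\ge j_0}(c/j)^{1/\alpha}\le1/4$ on $\Theta$, so that the constraint $\sum_jp_j=1$ can be met.
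Since $\vec\nu(x)\le Cx^{-\alpha}$,
\begin{equation}\label{eq:oracle}
\sup_{\bm p\in\cP}\E[(\log p_{Y_1})^2]<\infty,\qquad \sup_{\bm p\in\cP}\E|\bar H_n-H(\bm p)|=O(n^{-1/2}).
\end{equation}
With the notation $M_\psi(a)\coloneqq\int y^{-a}\psi(y)\dd y$, Assumption~\ref{ass:1} also gives, for $\tau>0$,
\begin{equation}\label{eq:bias}
\left|\int_0^1\vec\nu(x)\psi(\tau x)\dd x-c\tau^{\alpha-1}M_\psi(\alpha)\right|
\le A\tau^{\beta-1}\|\psi\|_\beta^*+\frac{B+c}{\tau}\int|\psi|.
\end{equation}
Throughout, $C$ is a constant that may change from line to line, and a quantity is \emph{negligible} if it is $O(n^{-m})$ for every $m$.

\section{Poissonization}\label{sec:pois}
In the Poissonized model the counts are independent $\Pois(np_j)$ variables.
It is shown in~\cite{HT} that the bias of the plug-in estimator is then $-\int_0^1\vec\nu(x)\psi(nx)\dd x$ for one particular kernel $\psi$, and that $C_\alpha=M_\psi(\alpha)$.
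We prescribe the kernel and construct the estimator from it.

\begin{dfn}
Let $\cK$ be the linear space of functions $\psi(y)=\int_y^\infty\phi(v)v^{-1}\dd v$ $(y>0)$, where $\phi$ is entire, real on $\mathbb R$, and satisfies
\[
[\psi]\coloneqq\sup_{z\in\mathbb C}\,(1+|z|)^3e^{-2|\im\sqrt z|}|\phi(z)|<\infty.
\]
Put $b(\psi)\coloneqq\phi(0)$ and $\cK_0\coloneqq\{\psi\in\cK:b(\psi)=0\}$.
\end{dfn}

For $\psi\in\cK$, the function $\psi(y)+b(\psi)\log y$ extends to an entire function, and
\begin{equation}\label{eq:envelope}
|b(\psi)|\le[\psi],\qquad|\psi(y)|\le[\psi]\log(1+y^{-3}).
\end{equation}
Let $P_y\sim\Pois(y)$.
The next lemma shows that the scale of the bias can be moved from $n$ to $ns$ at the price of coefficients of size about $e^{s/2}$.

\begin{lem}\label{lem:unbiased}
For $\psi\in\cK$ and $s\ge1$, there is a sequence $R=R_{\psi,s}$ with $R(0)=0$ such that
\[
\E[b(\psi)P_y\log P_y+R(P_y)]=b(\psi)y\log y+\int_0^y\psi(sv)\dd v\qquad(y>0)
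\]
and $\sup_k|R(k)|\le C[\psi]\sqrt s\,e^{s/2}$, where $C$ is an absolute constant.
\end{lem}

To return to a fixed sample size, put $d(k,y)\coloneqq k\log(k/y)-k+y\ge0$.

\begin{lem}\label{lem:conc}
Let $\theta\in(0,1)$ and $W\ge\max\{\theta^{-2},\sum_j\min(1,np_j)^{1-\theta}\}$.
Let $f_j(k)=R(k)+b\,d(k,np_j)$, where $R(0)=0$, $\sup_k|R(k)|\le1$ and $|b|\le1$.
Then
\[
\Prob\Bigl(\Bigl|\sum_jf_j(X_{n,j})-\sum_j\E[f_j(P_{np_j})]\Bigr|>u\sqrt W\Bigr)\le C_\theta\sqrt n\,e^{-u}\qquad(u>0).
\]
\end{lem}

Define
\[
T_n(\psi,s)\coloneqq\frac1n\sum_jR_{\psi,s}(X_{n,j}).
\]
Since $\sum_jd(X_{n,j},np_j)=n(\bar H_n-\hat H_n)$, the two lemmas with $u=(\log n)^2$ show that
\begin{equation}\label{eq:key}
\left|T_n(\psi,s)+b(\psi)(\bar H_n-\hat H_n)-\int_0^1\vec\nu(x)\psi(nsx)\dd x\right|
\le C[\psi]\sqrt s\,e^{s/2}\,\frac{\sqrt W(\log n)^2}{n}
\end{equation}
outside an event whose probability is negligible, uniformly in $\psi$, $s$ and $\bm p$.

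\section{Main results}\label{sec:main}
By \eqref{eq:bias} and \eqref{eq:key}, the estimator $\hat H_n-T_n(\psi,s)$ with $b(\psi)=1$ loses its leading bias if $M_\psi(\alpha)=0$.
Since $\alpha$ is known only approximately, we ask for a double zero.
Put
\[
\ell_a(\psi)\coloneqq(b(\psi),M_\psi(a),M_\psi'(a)),\qquad e_H\coloneqq(1,0,0),\qquad e_I\coloneqq(0,0,1),
\]
and define, for $0<\beta<\alpha<1$,
\begin{equation}\label{eq:constants}
\begin{split}
C_{\alpha,\beta}&\coloneqq\inf\{\|\psi\|_\beta^*:\psi\in\cK,\ \ell_\alpha(\psi)=e_H\},\\
D_{\alpha,\beta}&\coloneqq\inf\{\|\psi\|_\beta^*:\psi\in\cK,\ \ell_\alpha(\psi)=e_I\}.
\end{split}
\end{equation}
For $q=\infty$, the quantity being minimized is $\int y^{-\beta}|\psi(y)|\dd y$.

\begin{lem}\label{lem:constants}
The functions $C_{\alpha,\beta}$ and $D_{\alpha,\beta}$ are finite, positive and continuous on $\{0<\beta<\alpha<1\}$.
The infima in \eqref{eq:constants} restricted to $[\psi]\le\Lambda$ converge to them as $\Lambda\to\infty$, uniformly on compact sets.
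\end{lem}

We now define the estimators.
Let $a\coloneqq K_{n,1}/K_n$ be the classical ratio estimator of $\alpha$, and let
\[
\eta\coloneqq(\log n)^{-1/2},\qquad\cG\coloneqq\{\gamma\in\{\eta,2\eta,\ldots\}:n^{\gamma+\eta}\le K_n\}.
\]
For every possible value of $(a,\gamma)$, fix in advance kernels $\psi^H_{a,\gamma}$ and $\psi^I_{a,\gamma}$ that minimize $\|\psi\|^*_{(a+\gamma)/2}$ to within $1/n$, subject to $[\psi]\le\log\log n$ and to $\ell_a(\psi)=e_H$ and $\ell_a(\psi)=e_I$, respectively.
For $\gamma\in\cG$ and $s=\gamma\log n$, set
\begin{align*}
\hat\vartheta^H_\gamma&\coloneqq\hat H_n-T_n(\psi^H_{a,\gamma},s), & w^H&\coloneqq K_n^{1/2}/n,\\
\hat\vartheta^I_\gamma&\coloneqq a+\frac{n\Gamma(1-a)s^{1-a}}{K_n}\,T_n(\psi^I_{a,\gamma},s), & w^I&\coloneqq K_n^{-1/2}.
\end{align*}
For each of the two superscripts, let $\hat\gamma$ be the smallest $\gamma\in\cG$ such that
\begin{equation}\label{eq:lepski}
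|\hat\vartheta_\gamma-\hat\vartheta_{\gamma'}|\le w\,n^{\gamma'/2+\eta}\qquad\text{for all }\gamma'\in\cG\text{ with }\gamma'>\gamma.
\end{equation}
Finally, $\tilde H_n$ is $\hat\vartheta^H_{\hat\gamma}$ truncated to $[0,n]$, and $\tilde\alpha_n$ is $\hat\vartheta^I_{\hat\gamma}$ truncated to $[0,1]$.
If $a\in\{0,1\}$, if $\cG$ is empty, or if no admissible kernel exists, we use $\hat H_n$ and $a$ instead.
These estimators depend only on the sample and on $q$.

For $\bm p\in\cP$ with parameters $(\alpha,c)$, put
\[
\tau_n\coloneqq(2\beta-\alpha)\,n\log n,\qquad
\rho_n^H(\bm p)\coloneqq AC_{\alpha,\beta}\,\tau_n^{\beta-1},\qquad
\rho_n^I(\bm p)\coloneqq\frac Ac\,D_{\alpha,\beta}\,\tau_n^{\beta-\alpha}.
\]
The infima below are over all estimators based on $Y_1,\ldots,Y_n$, including those that know $\cP$.

\begin{thm}\label{thm:entropy}
For every class $\cP$ with $\beta>1/2$,
\begin{equation}\label{eq:minimax}
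\lim_{n\to\infty}\inf_{\hat\vartheta}\sup_{\bm p\in\cP}\frac{\E|\hat\vartheta-H(\bm p)|}{\rho^H_n(\bm p)}
=\lim_{n\to\infty}\sup_{\bm p\in\cP}\frac{\E|\tilde H_n-H(\bm p)|}{\rho^H_n(\bm p)}=1.
\end{equation}
Moreover, for every class $\cP$, with no restriction on $\beta$,
\begin{equation}\label{eq:track}
\limsup_{n\to\infty}\sup_{\bm p\in\cP}\frac{\E|\tilde H_n-\bar H_n|}{\rho^H_n(\bm p)}\le1.
\end{equation}
\end{thm}

\begin{thm}\label{thm:index}
For every class $\cP$,
\[
\lim_{n\to\infty}\inf_{\hat\vartheta}\sup_{\bm p\in\cP}\frac{\E|\hat\vartheta-\alpha|}{\rho^I_n(\bm p)}
=\lim_{n\to\infty}\sup_{\bm p\in\cP}\frac{\E|\tilde\alpha_n-\alpha|}{\rho^I_n(\bm p)}=1.
\]
\end{thm}

Since $\Theta$ may be an arbitrarily small neighbourhood of a point, the constants are optimal locally at every $(\alpha,c)$.
In the quadratic case they can be evaluated.

\begin{thm}\label{thm:closed}
If $q=2$, then
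\[
C_{\alpha,\beta}=\frac{\Gamma(2-2\beta)}{\sqrt{2-2\beta}}\left(\frac{1+\alpha-2\beta}{1-\alpha}\right)^2,\qquad
D_{\alpha,\beta}=(2\alpha-2\beta)^{3/2}\,\frac{\Gamma(1+\alpha-2\beta)}{\Gamma(1-\alpha)}.
\]
\end{thm}

If Assumption~\ref{ass:1} holds with $\beta\le1/2$, we may increase $\beta$ and $B$ so that $\bm p$ belongs to a class $\cP$, keeping $\beta\le1/2$.
Then $\rho_n^H=o(n^{-1/2})$, and \eqref{eq:track} gives the following corollary.

\begin{cor}\label{cor:clt}
If Assumption~\ref{ass:1} holds with $\beta\le1/2$, then $\sqrt n\,\E|\tilde H_n-\bar H_n|\to0$.
Hence $\tilde H_n$ is asymptotically linear with the efficient influence function $-\log p_{Y_1}-H(\bm p)$, and
\[
\sqrt n\,(\tilde H_n-H(\bm p))\xrightarrow{d}N(0,\mathrm{Var}(\log p_{Y_1})).
\]
\end{cor}

The corollary applies, for every $\alpha\in(0,1)$, to the Zeta distributions simulated in~\cite{HT}, for which $r=0$.
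By \eqref{eq:minimax}, no estimator is uniformly $\sqrt n$-consistent on $\cP$ once $\beta>1/2$.
Even without a second-order condition, $\tilde H_n$ removes the leading bias $C_\alpha n^{\alpha-1}L(n)$ of the plug-in estimator.

\begin{prop}\label{prop:rv}
If $\vec\nu(x)=x^{-\alpha}L(1/x)$ with $\alpha\in(0,1)$ and $L$ slowly varying, then $\E|\tilde H_n-\bar H_n|=o(n^{\alpha-1}L(n))$.
\end{prop}

\begin{rem}
We do not have a closed form for \eqref{eq:constants} when $q\ne2$, and Theorem~\ref{thm:index} does not address $\beta\le\alpha/2$.
The sequences $\eta$ and $\log\log n$ are chosen for the asymptotic argument and are not tuned for moderate $n$.
\end{rem}

\section{Proofs}\label{sec:proof}

\subsection{Proofs of Lemmas~\ref{lem:unbiased} and~\ref{lem:conc}}
\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
For an entire function $f$, let $f^\sharp(k)$ be the $k$th derivative of $e^zf(z)$ at $0$.
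Then
\[
\E[f^\sharp(P_y)]=f(y),\qquad (f')^\sharp(k)=f^\sharp(k+1)-f^\sharp(k),\qquad (zf)^\sharp(k)=kf^\sharp(k-1).
\]
Suppose that $|f(z)|\le e^{2\sqrt s|\im\sqrt z|}$, and let $k\ge1$.
On the circle $z=ke^{i\varphi}$, $|\varphi|\le\pi$, put $v=\sqrt k|\sin(\varphi/2)|\ge\sqrt k|\varphi|/\pi$.
There,
\[
|e^zf(z)|\le e^{k-2v^2+2\sqrt s\,v}=e^{k+s/2}e^{-2(v-\sqrt s/2)^2}.
\]
The Cauchy formula and $k!\le e\sqrt k(k/e)^k$ therefore give
\begin{equation}\label{eq:cauchy}
|f^\sharp(k)|\le C\sqrt k\,e^{s/2}\int_0^\pi\exp\Bigl\{-2\Bigl(\frac{\sqrt k\,\varphi}\pi-\frac{\sqrt s}2\Bigr)_+^2\Bigr\}\dd\varphi\le C\sqrt s\,e^{s/2}.
\end{equation}

Write $b=b(\psi)$ and $\Lambda=[\psi]\sqrt s\,e^{s/2}$.
The function $g(y)=by\log y+\int_0^y\psi(sv)\dd v$ is entire, with $g(0)=0$ and $zg''(z)=b-\phi(sz)$.
Define $R(k)=g^\sharp(k)-bk\log k$; this gives the required expectation.
Let $\Phi=(\phi(s\,\cdot))^\sharp$.
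Applying \eqref{eq:cauchy} to $z^3\phi(sz)$ yields $|\Phi(k)|\le C\Lambda(k+1)^{-3}$.
For $k\ge1$,
\[
g^\sharp(k+1)-2g^\sharp(k)+g^\sharp(k-1)=\frac{b-\Phi(k)}k,
\]
while the corresponding second difference of $k\log k$ is $1/k+O(k^{-3})$.
Thus the second difference of $R$ is $O(\Lambda k^{-3})$.
Summing twice, we find a real number $\lambda$ with $|R(k)-\lambda k|\le C\Lambda$ for all $k$.
Finally, the Jensen inequality gives
\[
0\le\E[P_y\log P_y]-y\log y=y\,\E\log\frac{P_y+1}y\le1.
\]
Since $\psi$ is integrable, $\E[R(P_y)]$ is bounded in $y$, which forces $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $Z_j=f_j(P_{np_j})$ be independent, and write $y=np_j$.
We claim that
\[
\E[e^{\theta|Z_j|}-1]\le C_\theta\min(1,y)^{1-\theta}.
\]
For $y>1$, this follows from the Chernoff bound $\Prob(d(P_y,y)>u)\le2e^{-u}$.
For $y\le1$, the value $k=0$ contributes at most $e^{-y}(e^{\theta y}-1)\le y$, and each $k\ge1$ contributes at most $e\,y^{1-\theta}k^{\theta k}/k!$, which is summable in $k$.

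For $\lambda=\pm W^{-1/2}$ we have $|\lambda|\le\theta$, and so
\[
\sum_j\log\E e^{\lambda(Z_j-\E Z_j)}\le\sum_j\E[e^{\lambda Z_j}-1-\lambda Z_j]\le\frac{\lambda^2}{\theta^2}\sum_j\E[e^{\theta|Z_j|}-1]\le C_\theta.
\]
The Markov inequality gives the bound $C_\theta e^{-u}$ in the Poissonized model.
The fixed-sample model is obtained by conditioning on the total count being $n$, an event of probability at least $1/(e\sqrt n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:constants}}\label{sec:dual}
We begin with some properties of $\cK$.
Let $\cU$ be the space of entire functions $u$, real on $\mathbb R$, such that $|u(z)|\le C(1+|z|)^me^{2|\im\sqrt z|}$ for some $C$ and $m$.
If this bound holds with $m=-4$, then $u\in\cK_0$, as one sees by taking $\phi=-zu'$ and using the Cauchy estimate on discs of radius one.
In the other direction, integrating $\phi(z)/z$ along circular arcs shows that the continuation of any $\psi\in\cK$ satisfies
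\begin{equation}\label{eq:growth}
|\psi(z)|\le C[\psi]\,|z|^{-3}e^{2|\im\sqrt z|}\qquad(|z|\ge1,\ |\arg z|\le\pi).
\end{equation}
Hence $\psi+b(\psi)\log y\in\cU$, and in particular $\cK_0\subset\cU$.

The space $\cK$ is closed under $\psi\mapsto\psi(\lambda\,\cdot)$ for $0<\lambda\le1$.
Let $\psi_0$ be the kernel with $\phi(z)=\{3\sin(\sqrt z/3)/\sqrt z\}^6$, so that $b(\psi_0)=1$ and $\psi_0>0$.
For $a\in(0,1)$ and $x=2^{1-a}$, the three vectors $\ell_a(\psi_0(2^{-l}\cdot))$, $l=0,1,2$, have determinant
\begin{equation}\label{eq:det}
-M_{\psi_0}(a)^2\,x(x-1)^2\log2\ne0.
\end{equation}
Thus $\ell_a$ maps $\cK$ onto $\mathbb R^3$.

For $\mu\in(-1,1)$, we use the Hankel transform
\[
\cH_\mu f(\xi)\coloneqq\int f(y)\,(y/\xi)^{\mu/2}J_\mu(2\sqrt{\xi y})\dd y.
\]
It extends to a unitary involution of $L^2(y^\mu\dd y)$, and it maps $e^{-ty}$ to $t^{-\mu-1}e^{-\xi/t}$.
We also write
\[
N_\beta(f)\coloneqq\int_0^1|f(y)|(1-\log y)\dd y+\|f1_{(1,\infty)}\|_\beta.
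\]

\begin{lem}\label{lem:hankel}
Let $\psi\in\cK$.
\begin{enumerate}
\item[(i)] $\cH_\mu\psi(\xi)=b(\psi)\Gamma(\mu+1)\xi^{-\mu-1}$ for $\xi>1$.
\item[(ii)] If $w$ is real and smooth on $[0,\infty)$ with bounded support, then $\cH_\mu w$ is bounded and rapidly decreasing on $(0,\infty)$. If the support lies in $[0,1]$, then $\cH_\mu w\in\cK_0$.
\item[(iii)] $|b(\psi)|\le C\|\psi\|^*_\beta$ and $\int|f\psi|\le CN_\beta(f)\|\psi\|_\beta^*$ for every $f$, uniformly for $\beta$ in compact subsets of $(0,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) On the positive axis, $J_\mu$ is the real part of the Hankel function $H^{(1)}_\mu$.
For large $z$ in the closed upper half-plane, $|H^{(1)}_\mu(2\sqrt{\xi z})|\le Ce^{-2\sqrt\xi\im\sqrt z}$.
By \eqref{eq:growth}, we may therefore rotate the path of integration through the upper half-plane onto the negative axis, where $\im\psi=-\pi b(\psi)$.
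We have $H^{(1)}_\mu(ix)=\frac2{\pi i}e^{-i\pi\mu/2}\mathrm K_\mu(x)$, where $\mathrm K_\mu$ is the modified Bessel function.
Taking real parts gives
\[
\cH_\mu\psi(\xi)=2b(\psi)\int(u/\xi)^{\mu/2}\mathrm K_\mu(2\sqrt{\xi u})\dd u=b(\psi)\Gamma(\mu+1)\xi^{-\mu-1}.
\]

(ii) The function $j(z)=z^{-\mu/2}J_\mu(2\sqrt z)$ belongs to $\cU$ and solves $zj''+(\mu+1)j'+j=0$.
Since $\cH_\mu w(z)=\int w(\xi)j(\xi z)\xi^\mu\dd\xi$, integration by parts gives
\[
z\,\cH_\mu w(z)=-\cH_\mu[\xi w''+(\mu+1)w'](z).
\]
Iterating this identity proves both claims.

(iii) Take a smooth $w$ supported in $(1,2)$ with $\int w(\xi)\xi^{-1}\dd\xi=1$.
By (i) and the Parseval identity, $b(\psi)=\int\psi\,\cH_0w$, and (ii) gives the first bound.
Next, take a smooth $w$ with bounded support that equals $1$ on $[0,1]$, and put $w_y(\xi)=w(\xi)J_0(2\sqrt{\xi y})$.
For $\psi\in\cK_0$, (i) gives
\[
\psi(y)=\int w_y\,\cH_0\psi=\int\psi\,\cH_0w_y.
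\]
The proof of (ii) shows that $\|\cH_0w_y\|_\beta\le C$ uniformly in $0<y\le1$.
Applying this to $\psi-b(\psi)\psi_0$, we obtain $|\psi(y)|\le C\|\psi\|^*_\beta(1-\log y)$ on $(0,1]$ for every $\psi\in\cK$.
On $(1,\infty)$ we use the H\"older inequality.
\end{proof}

The next construction is used both for Lemma~\ref{lem:constants} and for the lower bounds.
Fix $0<\beta<\alpha<1$ and $e=(e_1,e_2,e_3)\in\{e_H,e_I\}$, and let $\kappa$ be the corresponding constant in \eqref{eq:constants}.
Fix $0<\sigma<\min(\alpha-\beta,1-\alpha)$ and put
\[
\Omega(y)\coloneqq y^{-\alpha}\max(y^\sigma,y^{-\sigma}),
\]
so that $N_\beta(\Omega)<\infty$.
By Lemma~\ref{lem:hankel}(iii), the surjection $\ell_\alpha$ is bounded with respect to $\|\cdot\|^*_\beta$.
Consequently $x\mapsto\inf\{\|\psi\|^*_\beta:\ell_\alpha(\psi)=x\}$ is a norm on $\mathbb R^3$, and $0<\kappa<\infty$.

Choose $v\in\mathbb R^3$ with $v\cdot e=\kappa$ and $|v\cdot\ell_\alpha(\psi)|\le\|\psi\|^*_\beta$ on $\cK$.
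Since $q'<\infty$, the Hahn--Banach and Riesz theorems provide $h$ with $\|h\|_\beta\le1$ and $v\cdot\ell_\alpha(\psi)=\int h\psi$.
Thus
\begin{equation}\label{eq:dual}
F(y)\coloneqq h(y)+y^{-\alpha}(v_3\log y-v_2)\quad\text{satisfies}\quad\int F\psi=v_1b(\psi)\quad(\psi\in\cK).
\end{equation}
Here $v_1=C_{\alpha,\beta}$ if $e=e_H$, and $v_3=D_{\alpha,\beta}$ if $e=e_I$.

We need a smooth and rapidly decreasing version of $F$.
Let $\epsilon>0$ be small, and let $\omega\ge0$ be smooth, supported in $[1+\epsilon,1+2\epsilon]$, with $\int\lambda^{-\alpha}\omega(\lambda)\dd\lambda=1$.
Let $\chi(z)$ be the average of $\cos(t\sqrt z)$ with respect to a smooth probability density in $t$ with compact support in $(0,1)$.
Then $\chi(0)=1$, $|\chi|\le1$ on $(0,\infty)$, and $|\chi(z)|\le C_m(1+|z|)^{-m}e^{|\im\sqrt z|}$ for every $m$.
For $Q\ge1$, put $\chi_Q=\chi(\cdot/Q)$ and
\[
Sf(y)\coloneqq\chi_Q(y)\int f(\lambda y)\omega(\lambda)\dd\lambda.
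\]
The constants implied by $O(\epsilon)$ below do not depend on $\epsilon$, $\omega$ or $Q$; other constants may.

\begin{lem}\label{lem:smooth}
If $Q$ is large enough, the following hold.
\begin{enumerate}
\item[(i)] $\|Sf\|_\beta\le(1+2\epsilon)\|f\|_\beta$, and $|Sf(y)|+|y(Sf)'(y)|\le C_m\|f\|_\beta\,y^{-\beta}(1+y)^{-m}$ for every $m$.
\item[(ii)] If $N_\beta(f)<\infty$ and $\int f\psi=0$ for all $\psi\in\cK_0$, then $\int(Sf)u=0$ for all $u\in\cU$.
\item[(iii)] $\|(1-\chi_Q)\Omega\|_\beta\le\epsilon$ and $\int(SF)\psi_0=v_1+O(\epsilon)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first bound in (i) is the Minkowski inequality.
For the second, write the integral defining $Sf$ as $y^{-1}\int f(x)\omega(x/y)\dd x$, and apply the H\"older inequality to it and to its derivative.

For (ii), take $Q$ with $2+Q^{-1/2}\le2\sqrt{1+\epsilon}$.
Then $(\chi_Qu)(\cdot/\lambda)\in\cK_0$ for every $\lambda$ in the support of $\omega$, and the claim follows from the Fubini theorem.

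For (iii), the bound $|1-\chi_Q(y)|\le C\min(1,y/Q)$ gives $\|(1-\chi_Q)\Omega\|_\beta=O(Q^{\beta-\alpha+\sigma})$.
By dominated convergence and \eqref{eq:dual}, $\int(SF)\psi_0$ tends to $v_1\int\lambda^{-1}\omega(\lambda)\dd\lambda=v_1+O(\epsilon)$ as $Q\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constants}]
Finiteness and positivity were shown above.
Let $(a,\beta')\to(\alpha,\beta)$.
If $\ell_\alpha(\psi)=e$, then by \eqref{eq:det} we can add to $\psi$ a combination of the kernels $\psi_0(2^{-l}\cdot)$, with coefficients $O(|a-\alpha|)$, to obtain $\psi_a$ with $\ell_a(\psi_a)=e$.
The numbers $[\psi_a]$ stay bounded, and $\|\psi_a\|^*_{\beta'}\to\|\psi\|^*_\beta$ by \eqref{eq:envelope}.
This proves upper semicontinuity.
Once continuity is known, the same construction and a finite covering prove the uniform convergence of the restricted infima.

For lower semicontinuity, note that $SF=Sh+\chi_Qg_\alpha$, where $g_a(y)=y^{-a}(v_3\log y-\tilde v_2)$ and $\tilde v_2=v_2+O(\epsilon)$.
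Put $\tilde h=SF-g_\alpha$.
By Lemma~\ref{lem:smooth}, $\|\tilde h\|_\beta\le1+O(\epsilon)$.
Moreover, $\tilde h$ is continuous, and it is $O(y^{-\beta})$ at zero and $O(y^{-\alpha}\log y)$ at infinity.
If $\ell_a(\psi)=e$, then $\int(SF)\psi=e_1\int(SF)\psi_0$ and $\int g_a\psi=-v_3e_3$.
Hence, for $y_0\in(0,1)$, Lemma~\ref{lem:hankel}(iii) gives
\[
\kappa+O(\epsilon)=\int(SF-g_a)\psi
\le\Bigl\{\|\tilde h1_{(y_0,\infty)}\|_{\beta'}+CN_{\beta'}(\tilde h1_{(0,y_0]})+CN_{\beta'}(g_\alpha-g_a)\Bigr\}\|\psi\|^*_{\beta'}.
\]
Letting $(a,\beta')\to(\alpha,\beta)$ and then $y_0\to0$, the upper limit of the expression in braces is at most $1+O(\epsilon)$.
It remains to let $\epsilon\to0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:entropy} and~\ref{thm:index}: upper bounds}\label{sec:upper}
All estimates in this subsection are uniform over $\cP$ and hold for large $n$.
Fix $\theta>0$ with $\theta<1-\alpha$ on $\Theta$.
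Since $\vec\nu(x)\le Cx^{-\alpha}$, we can take $W=Cn^\alpha$ in Lemma~\ref{lem:conc}.

Apply \eqref{eq:bias} to $e^{-y}$ and $(1-y)e^{-y}$.
It shows that the Poissonized means of $K_n$ and $K_{n,1}$ are $c\Gamma(1-\alpha)n^\alpha+O(n^\beta)$ and $c\alpha\Gamma(1-\alpha)n^\alpha+O(n^\beta)$.
As $\beta>\alpha/2$, Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:pilot}
K_n=c\Gamma(1-\alpha)n^\alpha\{1+O(n^{\beta-\alpha})\},\qquad a=\alpha+O(n^{\beta-\alpha})
\end{equation}
outside an event of negligible probability.
The pair $(a,\gamma)$ has $O(n^3)$ possible values.
By a union bound, there is an event $\mathcal E$, whose complement has negligible probability, on which \eqref{eq:pilot} holds and \eqref{eq:key} holds for all the kernels fixed in advance.
We work on $\mathcal E$.
Admissible kernels then exist by \eqref{eq:det}, and $\cG$ contains all positive multiples of $\eta$ up to $\gamma_*\coloneqq2\beta-\alpha<\alpha$.

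We treat both problems together.
Let $(\vartheta,w,\rho_n,\kappa)$ stand for $(\bar H_n,w^H,\rho_n^H,C_{\alpha,\beta})$ or for $(\alpha,w^I,\rho_n^I,D_{\alpha,\beta})$.
In both cases
\begin{equation}\label{eq:rho}
\frac{wn^{\gamma_*/2}}{C\log n}\le\rho_n\le Cwn^{\gamma_*/2}.
\end{equation}
Let $\gamma\in\cG$, $s=\gamma\log n$, $\tau=ns$, and let $\psi$ be the corresponding kernel.
The Taylor formula, \eqref{eq:envelope} and \eqref{eq:pilot} give
\[
M_\psi(\alpha)=M_\psi'(a)(\alpha-a)+O([\psi]\,n^{2(\beta-\alpha)}),\qquad
\frac{n\Gamma(1-a)s^{1-a}}{K_n}=\frac{1+O(n^{\beta-\alpha}\log\log n)}{c\tau^{\alpha-1}}.
\]
In the entropy problem $M'_\psi(a)=0$.
In the index problem $M'_\psi(a)=1$, and the linear term cancels the error of $a$.
Inserting these relations and \eqref{eq:bias} into \eqref{eq:key}, we obtain in both cases
\begin{equation}\label{eq:error}
|\hat\vartheta_\gamma-\vartheta|\le\rho_n\,\frac{\|\psi\|^*_\beta}{\kappa}\Bigl(\frac{\gamma_*}{\gamma}\Bigr)^{\iota}
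+w\bigl(n^{\gamma/2}+n^{\gamma_*/2-(\alpha-\beta)}\bigr)(\log n)^4,
\end{equation}
where $\iota=1-\beta$ for the entropy and $\iota=\alpha-\beta$ for the index.
Since $\gamma\ge\eta$ and $\|\psi\|_\beta^*\le C\log\log n$, it follows that
\begin{equation}\label{eq:crude}
|\hat\vartheta_\gamma-\vartheta|\le w\,(n^{\gamma/2}+n^{\gamma_*/2})(\log n)^5\qquad(\gamma\in\cG).
\end{equation}

Let $\gamma_1$ be the largest point of $\cG$ not exceeding $\gamma_*-\eta$, and let $\gamma_0=\gamma_1-2\eta$.
For $\gamma\in\cG\cap[\gamma_0,\gamma_1]$ we have $(a+\gamma)/2=\beta+O(\eta)$.
By \eqref{eq:envelope} and Lemma~\ref{lem:constants},
\[
\|\psi\|^*_\beta\le\|\psi\|^*_{(a+\gamma)/2}+C\eta\log\log n\le\kappa+o(1).
\]
Note that $n^{\eta/2}$ grows faster than any power of $\log n$.
Therefore \eqref{eq:rho} and \eqref{eq:error} give
\begin{equation}\label{eq:sharp}
|\hat\vartheta_\gamma-\vartheta|\le(1+o(1))\rho_n\qquad(\gamma\in\cG\cap[\gamma_0,\gamma_1]).
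\end{equation}
Every $\gamma'\in\cG$ with $\gamma'>\gamma_1$ satisfies $\gamma'>\gamma_*-\eta$.
By \eqref{eq:crude},
\[
|\hat\vartheta_{\gamma_1}-\hat\vartheta_{\gamma'}|\le4wn^{(\gamma'+\eta)/2}(\log n)^5\le wn^{\gamma'/2+\eta},
\]
so $\hat\gamma\le\gamma_1$.
If $\hat\gamma\ge\gamma_0$, then \eqref{eq:sharp} applies to $\hat\gamma$.
If $\hat\gamma<\gamma_0$, then \eqref{eq:lepski} gives $|\hat\vartheta_{\hat\gamma}-\hat\vartheta_{\gamma_0}|\le wn^{\gamma_1/2}=o(\rho_n)$, and \eqref{eq:sharp} applies to $\gamma_0$.
In either case $|\hat\vartheta_{\hat\gamma}-\vartheta|\le(1+o(1))\rho_n$ on $\mathcal E$.

After truncation, the complement of $\mathcal E$ makes a negligible contribution to the expected distances $\E|\tilde\alpha_n-\alpha|$ and $\E|\tilde H_n-\min(\bar H_n,n)|$.
Also, $\E(\bar H_n-n)_+\le\E[\bar H_n^2]/n=o(\rho_n^H)$.
This proves \eqref{eq:track} and the upper bound in Theorem~\ref{thm:index}.
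If $\beta>1/2$, then $n^{-1/2}=o(\rho_n^H)$, and \eqref{eq:oracle} gives the upper bound in \eqref{eq:minimax}.
\qed

\subsection{Proofs of Theorems~\ref{thm:entropy} and~\ref{thm:index}: lower bounds}
Fix an interior point $(\alpha,c)$ of $\Theta$.
Take $v,h,F,S$ from Section~\ref{sec:dual}, with $e=e_H$ for the entropy and $e=e_I$ for the index, and with $\epsilon$ and $Q$ fixed.
Choose $0<\zeta<\epsilon/4$ such that $(1-\zeta)(2-\alpha)>\max(1,2-2\beta)$, and put
\[
t=n+n^{2/3},\qquad s=(2\beta-\alpha+\epsilon)\log n,\qquad\tau=ts,\qquad x_n=n^{\zeta-1},\qquad\delta=\frac{A'}c\tau^{\beta-\alpha}.
\]
The number $A'\in(0,A)$ is chosen in Step 1.
We construct two priors on $\cP$ that cannot be distinguished from the sample.

\medskip\noindent\emph{Step 1: two tail functions.}
The functions $U_\pm(y)=y^{-\alpha}\exp\{\pm\delta(v_3\log y-v_2)\}$ are exact power laws with indices $\alpha_\pm=\alpha\mp\delta v_3$.
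Write
\[
U_\pm(y)=y^{-\alpha}\pm\delta y^{-\alpha}(v_3\log y-v_2)+\delta^2G_\pm(y),\qquad|G_\pm|\le C\Omega.
\]
The quadratic term may be statistically detectable, so we cancel it exactly.
By Lemma~\ref{lem:hankel}(iii) and the Hahn--Banach theorem, there are $h_\pm$ with $\|h_\pm\|_\beta\le C$ and $\int(G_\pm+h_\pm)\psi=0$ for all $\psi\in\cK$.
Put
\[
F_\pm\coloneqq\pm\delta F+\delta^2(G_\pm+h_\pm)=U_\pm-y^{-\alpha}\pm\delta h+\delta^2h_\pm,\qquad
V_\pm(x)\coloneqq cx^{-\alpha}+c\tau^\alpha SF_\pm(\tau x).
\]
We have $S(U_\pm-y^{-\alpha})=\chi_Q(\tilde U_\pm-y^{-\alpha})$, where $\tilde U_\pm=U_\pm\int\lambda^{-\alpha_\pm}\omega(\lambda)\dd\lambda$.
Both $\tilde U_\pm-y^{-\alpha}$ and $y$ times its derivative are bounded in absolute value by $C\delta\Omega$, with $C$ independent of $\epsilon$ and $Q$.
Hence Lemma~\ref{lem:smooth} gives, for every $m$,
\begin{equation}\label{eq:annihilate}
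\int(SF_\pm)u=0\quad(u\in\cU),\qquad
|SF_\pm(y)|+|y(SF_\pm)'(y)|\le C_m\delta\,y^{-\alpha-\sigma}(1+y)^{-m}.
\end{equation}

Define $c_\pm$ by $c\tau^\alpha\tilde U_\pm(\tau x)=c_\pm x^{-\alpha_\pm}$.
Since $\delta\log\tau\to0$, we have $c_\pm\to c$, and $(\alpha_\pm,c_\pm)\in\Theta$ for large $n$.
Furthermore, $V_\pm(x)=c_\pm x^{-\alpha_\pm}+r_\pm(x)$, where
\[
r_\pm(x)=c\tau^\alpha\bigl[(\chi_Q-1)(\tilde U_\pm-y^{-\alpha})\pm\delta Sh+\delta^2Sh_\pm\bigr](\tau x).
\]
By Lemma~\ref{lem:smooth}, $\|r_\pm\|_\beta\le A'(1+O(\epsilon))$ for large $n$.
We fix $A'=A(1-O(\epsilon))$ so that $\|r_\pm\|_\beta\le(1-\epsilon)A$.
The same lemma and the bound $\min(1,y)\Omega(y)\le y^{-\beta}$ give $|xr_\pm'(x)|\le Cx^{-\beta}$.
Therefore
\begin{equation}\label{eq:intensity}
-V_\pm'(x)=(1+o(1))\,c\alpha\,x^{-\alpha_\pm-1}\qquad\text{uniformly on }(0,x_n].
\end{equation}

\medskip\noindent\emph{Step 2: two priors.}
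Let $\Pi_\pm$ be a Poisson process on $(0,x_n)$ with intensity $-V_\pm'$.
The random distribution $\bm p$ consists of
\begin{itemize}
\item the points of $\Pi_\pm$;
\item the fixed frequencies $(c/j)^{1/\alpha}$ for $j_0\le j\le cx_n^{-\alpha}$;
\item one further frequency $p_*$ that makes the total equal to one.
\end{itemize}
The expected sum of the points of $\Pi_\pm$ is $O(x_n^{1-\alpha})$, so $p_*\ge1/2$ with probability tending to one.
On the complementary event we define $\bm p$ arbitrarily.

By \eqref{eq:annihilate}, $V_\pm(x)-cx^{-\alpha}$ is negligible for $x\ge x_n$.
Thus $|\vec\nu(x)-V_\pm(x)|\le j_0+2+|Z(x)|$, where $Z(x)$ is the centred number of points of $\Pi_\pm$ in $[x,x_n)$, and $Z(x)=0$ for $x\ge x_n$.
Fix $\beta'\in(\alpha/2,\beta)$.
The Kolmogorov maximal inequality on dyadic intervals gives
\[
\Prob\bigl(|Z(x)|>x^{-\beta'}\text{ for some }x<x_n\bigr)\le C\sum_{l\ge0}(2^{-l}x_n)^{2\beta'-\alpha_\pm}\to0.
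\]
Since $\|x^{-\beta'}1_{(0,x_n)}\|_\beta\to0$, it follows that $\bm p\in\cP$, with parameters $(\alpha_\pm,c_\pm)$, with probability tending to one.

\medskip\noindent\emph{Step 3: separation.}
Let $f(x)$ be $x$, $-x\log x$, or $\pi_k(tx)$ with $k\ge1$, where $\pi_k(y)=e^{-y}y^k/k!$.
Integration by parts and \eqref{eq:annihilate} give
\begin{equation}\label{eq:parts}
\E\sum_{x\in\Pi_+}f(x)-\E\sum_{x\in\Pi_-}f(x)=c\tau^{\alpha-1}\int S(F_+-F_-)(y)\,f'(y/\tau)\dd y
\end{equation}
up to an error that is negligible uniformly in $k$.

For $f(x)=x$ the integral vanishes, because $1\in\cU$.
By \eqref{eq:intensity}, the sum of the points has variance $O(x_n^{2-\alpha})$.
Hence there is a number $\bar p$, common to both priors, with
\begin{equation}\label{eq:pstar}
p_*=\bar p+O_{\Prob}(x_n^{1-\alpha/2})=\bar p+o_{\Prob}\bigl(\min(n^{-1/2},\tau^{\beta-1})\bigr).
\end{equation}
For $f(x)=-x\log x$, we may replace $f'(y/\tau)$ by $\psi_0(y)$, since the difference lies in $\cU$.
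By Lemma~\ref{lem:smooth}(iii), the right-hand side of \eqref{eq:parts} is then $2c\tau^{\alpha-1}\delta\{v_1+O(\epsilon)+o(1)\}$.
The variance of the corresponding sum is $O(x_n^{2-\alpha}(\log n)^2)=o(\tau^{2\beta-2})$.
Together with \eqref{eq:pstar}, this shows that $H(\bm p)=H_\pm+o_{\Prob}(\tau^{\beta-1})$ under the two priors, for deterministic numbers $H_\pm$.
For large $n$,
\begin{equation}\label{eq:separation}
\frac{H_+-H_-}2=A'\tau^{\beta-1}(v_1+O(\epsilon)),\qquad
\frac{\alpha_--\alpha_+}2=\frac{A'}c\tau^{\beta-\alpha}v_3.
\end{equation}

\medskip\noindent\emph{Step 4: indistinguishability.}
Consider a sample of size $\Pois(t)$.
It contains at least $n$ observations with probability tending to one, so it suffices to show that its laws under the two priors are at total variation distance $o(1)$.
We use the fact that two products of Poisson laws, with means $(m_k^+)$ and $(m_k^-)$, are at squared total variation distance at most $\sum_k(\sqrt{m_k^+}-\sqrt{m_k^-})^2$.

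By \eqref{eq:pstar}, the count of $p_*$ may be replaced by an independent $\Pois(t\bar p)$ variable at a cost $o(1)$.
The counts of the fixed frequencies have the same law under both priors.
For the remaining categories, choose $M=M_n$ so large that, with probability $1-o(1)$ under both priors, only the $M$ largest points of $\Pi_\pm$ can be found in the sample.
Permute the labels of these $M$ points uniformly at random.
Up to $o(1)$ in total variation, the labelled counts are then generated, by a rule common to both priors, from the numbers of points observed exactly $k$ times, $k\ge1$.
By the marking theorem, these numbers are independent Poisson variables with means
\[
m_k^\pm=\int_0^{x_n}\pi_k(tx)\,(-V'_\pm(x))\dd x.
\]

The Laguerre polynomials satisfy $\cH_0\pi_k(\xi)=e^{-\xi}\mathrm L_k(\xi)$ and $|\mathrm L_k(\xi)|\le e^{\xi/2}$ for $\xi\ge0$; see \cite[(5.4.1) and (7.21.3)]{Szego}.
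By Hankel inversion and $|J_0|\le1$ on $\mathbb R$,
\[
\left|\pi_k(y/s)-\int_0^sJ_0\bigl(2\sqrt{\xi y/s}\bigr)e^{-\xi}\mathrm L_k(\xi)\dd\xi\right|\le2e^{-s/2}\qquad(y>0,\ k\ge0).
\]
As a function of $y$, the integral belongs to $\cU$, because $|J_0(z)|\le e^{|\im z|}$.
Since $\pi_k'=\pi_{k-1}-\pi_k$, relations \eqref{eq:annihilate} and \eqref{eq:parts} give
\[
|m_k^+-m_k^-|\le C\tau^\alpha\delta\,e^{-s/2}\le Cn^{(\alpha-\epsilon)/2}\log n\qquad(k\ge1).
\]
For $k\le tx_n/2$, restricting the integral for $m_k^\pm$ to $[k/t,(k+1)/t]$ and using \eqref{eq:intensity} gives $m_k^\pm\ge C^{-1}n^\alpha k^{-3}$.
Therefore
\[
\sum_{k\le tx_n/2}\Bigl(\sqrt{m_k^+}-\sqrt{m_k^-}\Bigr)^2\le Cn^{4\zeta-\epsilon}(\log n)^2\to0.
\]
The remaining terms add up to at most
\[
\sum_{k>tx_n/2}|m_k^+-m_k^-|\le\int_0^{x_n}\Prob(P_{tx}>tx_n/2)\,|V_+'(x)-V_-'(x)|\dd x.
\]
For $x\le x_n/8$ the probability is at most $tx\exp(-n^\zeta/C)$, and for $x\ge x_n/8$ the difference $V'_+-V'_-$ is negligible by \eqref{eq:annihilate}.
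The last integral is thus negligible, and the total variation distance tends to zero.

\medskip\noindent\emph{Step 5: conclusion.}
Let $\vartheta(\bm p)$ be the entropy or the index, and let $\vartheta_\pm$ be $H_\pm$ or $\alpha_\pm$ accordingly.
Condition each prior on an event of probability $1-o(1)$ on which $\bm p\in\cP$ and $|\vartheta(\bm p)-\vartheta_\pm|=o(|\vartheta_+-\vartheta_-|)$.
The two laws of $(Y_1,\ldots,Y_n)$ remain at total variation distance $o(1)$.
Integrating the inequality $|\hat\vartheta-\vartheta_+|+|\hat\vartheta-\vartheta_-|\ge|\vartheta_+-\vartheta_-|$ against their common part shows that the average of the two Bayes risks of any estimator is at least $(1-o(1))|\vartheta_+-\vartheta_-|/2$.

By Lemma~\ref{lem:constants} and $\delta\log n\to0$, the normalizations $\rho_n$ at $(\alpha_\pm,c_\pm)$ are asymptotically equal to $\rho_n$ at $(\alpha,c)$.
Also $\tau/\tau_n\to1+\epsilon/(2\beta-\alpha)$.
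By \eqref{eq:separation}, the lower limit of the normalized minimax risk is at least $1-O(\epsilon)$.
Letting $\epsilon\to0$ proves both lower bounds.
\qed

\subsection{Proof of Theorem~\ref{thm:closed}}
Put $\mu=1-2\beta$, so that $\|\cdot\|_\beta^*$ is the norm of $L^2(y^\mu\dd y)$.
For $\psi\in\cK$, let $b=b(\psi)$ and let $f$ be the restriction of $\cH_\mu\psi$ to $(0,1)$.
Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2((0,1),\xi^\mu\dd\xi)$.
By Lemma~\ref{lem:hankel}(i),
\begin{equation}\label{eq:plancherel}
(\|\psi\|^*_\beta)^2=\langle f,f\rangle+\frac{b^2\,\Gamma(\mu+1)^2}{\mu+1}.
\end{equation}
The Parseval identity gives $\int\psi(y)e^{-ty}y^\mu\dd y=t^{-\mu-1}\int\cH_\mu\psi(\xi)e^{-\xi/t}\xi^\mu\dd\xi$.
For $\beta<a<1$, we multiply by $t^{\mu+a-1}$ and integrate over $t>0$.
All integrals converge absolutely, and we obtain
\begin{equation}\label{eq:mellin}
M_\psi(a)=\frac{\Gamma(1-a)}{\Gamma(\mu+a)}\left\{\langle f,\xi^{a-1}\rangle+\frac{b\,\Gamma(\mu+1)}{1-a}\right\}.
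\end{equation}
Thus the constraints in \eqref{eq:constants} prescribe $b$ and the two numbers $z_0=\langle f,\xi^{\alpha-1}\rangle$ and $z_1=\langle f,\xi^{\alpha-1}\log\xi\rangle$.

By Lemma~\ref{lem:hankel}(ii), the functions $f$ with a given $b$ form a dense affine subspace.
The two constraints are continuous and linearly independent, so we may minimize over all square-integrable $f$.
With $\Delta=2(\alpha-\beta)$, the functions $\sqrt\Delta\,\xi^{\alpha-1}$ and $\sqrt\Delta\,\xi^{\alpha-1}(1+\Delta\log\xi)$ are orthonormal.
Hence
\[
\min\,\langle f,f\rangle=\Delta\{z_0^2+(z_0+\Delta z_1)^2\}.
\]
For $e_I$, \eqref{eq:mellin} gives $b=z_0=0$ and $z_1=\Gamma(\mu+\alpha)/\Gamma(1-\alpha)$, which yields $D_{\alpha,\beta}$.
For $e_H$, it gives $b=1$, $z_0=-\Gamma(\mu+1)/(1-\alpha)$ and $z_1=z_0/(1-\alpha)$.
Put
\[
x=1+\frac\Delta{1-\alpha}=\frac{1+\alpha-2\beta}{1-\alpha},\qquad\text{so that}\qquad\frac{\Delta(\mu+1)}{(1-\alpha)^2}=x^2-1.
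\]
Then \eqref{eq:plancherel} gives
\[
C_{\alpha,\beta}^2=\frac{\Gamma(\mu+1)^2}{\mu+1}\{(x^2-1)(1+x^2)+1\}=\frac{\Gamma(\mu+1)^2}{\mu+1}\,x^4,
\]
as claimed.
\qed

\subsection{Proof of Proposition~\ref{prop:rv}}
Fix $\theta\in(0,1-\alpha)$.
By the Karamata theorem~\cite{BGT}, we may take $W=Cn^\alpha L(n)$ in Lemma~\ref{lem:conc}.
The Poissonized means of $K_n$ and $K_{n,1}$ are asymptotic to $\Gamma(1-\alpha)n^\alpha L(n)$ and $\alpha\Gamma(1-\alpha)n^\alpha L(n)$; see~\cite{GHP,Karlin}.
As in Section~\ref{sec:upper}, outside an event of negligible probability we have $K_n\asymp n^\alpha L(n)$ and $a=\alpha+o(1)$, the set $\cG$ is non-empty, the kernels exist, and \eqref{eq:key} holds for all of them.

Let $\gamma\in\cG$ and $\tau=\gamma n\log n$, so that $\tau\ge n\sqrt{\log n}$.
By \eqref{eq:envelope} and the Potter bounds~\cite[Theorem~1.5.6]{BGT},
\[
\left|\int_0^1\vec\nu(x)\psi^H_{a,\gamma}(\tau x)\dd x\right|\le C\tau^{\alpha-1}L(\tau)\log\log n\le C\,\frac{\log\log n}{(\log n)^{(1-\alpha)/4}}\,n^{\alpha-1}L(n).
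\]
Since $n^{\gamma+\eta}\le K_n$, the right-hand side of \eqref{eq:key} is at most $Cn^{-1}K_nn^{-\eta/2}(\log n)^3$.
Both bounds are $o(n^{\alpha-1}L(n))$ uniformly in $\gamma\in\cG$, and so they apply to $\hat\gamma$.
The exceptional event and the truncation are handled as at the end of Section~\ref{sec:upper}.
\qed

\begin{thebibliography}{99}
\bibitem{AK} A.~Antos and I.~Kontoyiannis. Convergence properties of functional estimates for discrete distributions. \emph{Random Structures Algorithms} 19 (2001), 163--193.
\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{CL} T.~T.~Cai and M.~G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011), 1012--1041.
\bibitem{CK} A.~Carpentier and A.~K.~H.~Kim. Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25 (2015), 1133--1144.
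\bibitem{CKKW} D.~Cohen, A.~Kontorovich, A.~Koolyk and G.~Wolfer. Dimension-free empirical entropy estimation. arXiv:2105.07408.
\bibitem{Donoho} D.~L.~Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22 (1994), 238--270.
\bibitem{FN} S.~Favaro and Z.~Naulet. Near-optimal estimation of the unseen under regularly varying tail populations. \emph{Bernoulli} 29 (2023).
\bibitem{GHP} A.~Gnedin, B.~Hansen and J.~Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.} 4 (2007), 146--171.
\bibitem{HW} P.~Hall and A.~H.~Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12 (1984), 1079--1084.
\bibitem{HJW} Y.~Han, J.~Jiao and T.~Weissman. Adaptive estimation of Shannon entropy. arXiv:1502.00326.
\bibitem{HT} T.~Hashino and K.~Tsukuda. Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model. arXiv:2607.27721.
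\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61 (2015), 2835--2885.
\bibitem{Karlin} S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17 (1967), 373--401.
\bibitem{Lepski} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999), 221--253.
\bibitem{Mesner} O.~C.~Mesner. The harmonic entropy estimator: minimax optimality and semiparametric efficiency for infinite alphabets. arXiv:2505.20153.
\bibitem{OSW} A.~Orlitsky, A.~T.~Suresh and Y.~Wu. Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113 (2016), 13283--13288.
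\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62 (2016), 3702--3720.
\end{thebibliography}

\end{document}
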